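\documentclass[onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\ZF}{{\mathbb Z}_4}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Upper bounds on binary linear codes: power gaps to the\\
Preparata codes and to the long dualized Teichm\"uller codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that binary linear codes miss two series of $\ZF$-linear codes by a power of the length.
For even $m$, a binary linear code of redundancy $2m$ and minimum distance at least $6$ has length at most $2^m-\frac19 2^{m/2}+\frac12$, while the Preparata code has length $2^m$. The same bound holds for Sidon sets in $\FF_2^{2m-1}$.
For all sufficiently large odd $k$, the Gray image of the dualized Teichm\"uller code $\mathcal T^*_{2,k}$, of length $n$, exceeds the minimum distance of every binary linear code of the same length and size by at least a positive constant times $n^{1/24}$.

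The method also gives a stability theorem for binary codes whose weights are close, in mean square, to the multiples of a power of two.
\end{abstract}

\section{Introduction}
In \cite{KWZ} Kiermaier, Wassermann and Zwanzger exclude a binary linear $[1988,12,992]$ code by computer. This makes one more $\ZF$-linear code \emph{better-than-linear} (BTL): its Gray image has a larger minimum distance than every binary linear code of the same length and size. Their list of such codes consists of eleven individual codes and one infinite series, the Preparata codes. In no entry is the proven advantage in distance larger than two. Here we show, for two series represented in that list, that the advantage over linear codes grows like a power of the length.

For the Preparata codes the distance is fixed, so we measure the advantage in length. They have length $2^m$, redundancy $2m$ and distance $6$, where $m$ is even. A subset of $\FF_2^r$ is a \emph{Sidon set} if no four distinct elements sum to zero.

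\begin{theorem}\label{thm:prep}
Let $m\ge 2$ be even. If there is a binary linear $[n,n-2m,\ge 6]$ code, or a Sidon set of size $n$ in $\FF_2^{2m-1}$, then
\[
 n\le 2^m-\tfrac19\,2^{m/2}+\tfrac12 .
\]
\end{theorem}

Counting gives $n\le 2^m$, and Brouwer and Tolhuizen \cite{BT} proved $n\le 2^m-2$ for $m\ge4$. Czerwinski and Pott \cite{CP} obtained constant improvements in spaces of even dimension. A further improvement in dimensions $3$ modulo $4$, due to Thornburgh, is reported in \cite{BK}, and the case $m=6$ is settled in \cite{Grauman}. The closest earlier work is that of Beierle and K\"olsch \cite{BK}. They obtain an unbounded deficit for the special Sidon sets that come from almost perfect nonlinear (APN) functions in an even number of variables, and we claim nothing new about such functions. For arbitrary linear codes we know of no earlier bound whose deficit is a power of the length.

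The second series is that of the \emph{dualized Teichm\"uller codes} $\mathcal T^*_{2,k}$ of Kiermaier and Zwanzger \cite{KZ}, with $k\ge3$ odd. Their Gray images are $(n_k,2^{2k},d_k)$ codes, where
\begin{equation}\label{eq:par}
 d_k=2^{2k-2}-2^{(3k-3)/2}-2^{k-2},\qquad n_k=2d_k+2^{(k-1)/2}.
\end{equation}
The list in \cite{KWZ} contains the parameters for $k=3$ and $k=5$.

\begin{theorem}\label{thm:teich}
There are absolute constants $\gamma>0$ and $k_0$ such that, for all odd $k\ge k_0$, every binary linear $[n_k,2k,d]$ code satisfies
\[
 d<d_k-\gamma\,2^{k/12}.
\]
\end{theorem}

So all but finitely many codes of this series are BTL, with a margin of order at least $n_k^{1/24}$. Repeated coordinates are allowed. The constants are effective, but we have not computed them.

Both theorems exclude codes whose weights would be nearly, but not exactly, congruent modulo a large power of two. As a by-product we get a general statement about such codes. Write $w$ for the Hamming weight.

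\begin{theorem}\label{thm:stab}
Let $\Delta$ be a power of two, let $G$ be a generator matrix of a binary linear code $C$, and put
\[
 \mu=\frac1{|C|}\sum_{c\in C}\operatorname{dist}(w(c),\Delta\ZZ)^2 .
\]
If $\mu<3\Delta/32$, then there are binary matrices $G_+$ and $G_-$, with at most $8\mu$ columns together, such that
\[
 w(xG)+w(xG_+)-w(xG_-)\equiv0\pmod\Delta\quad\text{for all }x.
\]
\end{theorem}

Thus a few added and formally subtracted coordinates make $C$ divisible in the sense of Ward \cite{Ward}. Their number does not depend on the length or the dimension. The constant $3/32$ cannot be replaced by $1/2$, see Example~\ref{ex:sharp}. Stability results for multisets in projective planes, modulo the characteristic, are due to Sz\H{o}nyi and Weiner \cite{SW}.

No computer is used. The common tool for Theorems~\ref{thm:prep} and~\ref{thm:teich} is Lemma~\ref{lem:flat}, a quantitative form of Nyberg's parity argument for vectorial bent functions \cite{Nyberg}. Averaging over subspaces of dimension $m/2+1$ and comparing with the moments of a Sidon set is also the approach of \cite{BK}. Our lemma needs no graph of a function and applies to every integer-valued function. For Theorem~\ref{thm:teich} it is applied to a multiset of heavy codewords, and most of the work goes into showing that this multiset is almost a difference set. That part starts from a third moment inequality of the kind used for eigenvalues of graphs, see e.g.\ \cite{RST}. The proof of Theorem~\ref{thm:stab} borrows the random hashing of Fourier coefficients from \cite{GOSSW} and the induction over hyperplanes from \cite{BKSSZ}.

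\section{$\ZF$-linear codes}
The Lee weight of $y\in\ZF$ is $1-\operatorname{Re}i^y$. Under the Gray map, a submodule of $\ZF^\ell$ becomes a binary code of length $2\ell$, and Lee distances become Hamming distances \cite{HKCSS}.

For even $m\ge4$, the $\ZF$-Preparata code is free of length $2^{m-1}$ and rank $2^{m-1}-m$, and its minimum Lee distance is $6$ \cite{HKCSS}. Shortening it in $j$ information coordinates gives the first row of Table~\ref{tbl}. By Theorem~\ref{thm:prep}, each even $m$ therefore contributes about $2^{m/2}/18$ BTL codes.

\begin{table}[!h]
\renewcommand{\arraystretch}{1.4}
\caption{BTL codes given by Theorems~\ref{thm:prep} and~\ref{thm:teich}}
\label{tbl}
\centering
\begin{tabular}{c|c|l}
\hline
\bfseries Gray image & \bfseries linear distance & \bfseries $\ZF$-code\\
\hline\hline
$(2^m-2j,\,2^{2^m-2j-2m},\,\ge6)$ & $\le5$ & shortened Preparata code, $m$ even, $0\le 2j<\frac19 2^{m/2}-\frac12$\\
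$(n_k,\,2^{2k},\,d_k)$ & $<d_k-\gamma 2^{k/12}$ & $\mathcal T^*_{2,k}$, $k\ge k_0$ odd\\
\hline
\end{tabular}
\end{table}

We recall the construction of \cite{KZ} in a form that makes (\ref{eq:par}) easy to check. Let $k\ge3$ be odd and $s=2^{(k+1)/2}$. Let $R$ be the Galois ring of characteristic $4$ and order $4^k$, with trace $\Tr$ and Teichm\"uller set $\mathcal T\ni0$. Put
\[
 \Gamma(x)=2\operatorname{Re}\sum_{\tau\in\mathcal T}i^{\Tr(x\tau)} .
\]
The computation of the Kerdock weights in \cite{HKCSS} shows that $\Gamma(0)=s^2$, that $\Gamma=0$ on $2R\setminus\{0\}$, and that $\Gamma=\pm s$ on the units. So the set $P=\{x:\Gamma(x)=-s\}$ has the indicator function $\frac12(1-1_{2R}-\Gamma/s+s1_{\{0\}})$.

The code consists of the words $c_a=(\Tr(ax))_x$ for $a\in R$, where $x$ runs through $P$ up to sign. Its Gray image has length $|P|$, and
\[
 |P|-2w_{\rm Lee}(c_a)=\sum_{x\in P}i^{\Tr(ax)}
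 =\frac12\Bigl(4^k1_{\{0\}}(a)-2^k1_{2R}(a)-\frac{4^k}{s}\bigl(1_{\mathcal T}(a)+1_{\mathcal T}(-a)\bigr)+s\Bigr).
\]
At $a=0$ this gives $|P|$, and its maximum over $a\neq0$ is $s/2$. Hence
\begin{equation}\label{eq:pars}
 d_k=(s^4-2s^3-2s^2)/16,\qquad n_k=2d_k+s/2,
\end{equation}
which is (\ref{eq:par}).

\begin{example}
For $k=3,5,7$ the Gray images have the parameters $(14,2^6,6)$, $(372,2^{10},184)$ and $(7112,2^{14},3552)$.
\end{example}

\section{Preliminaries}

\subsection{The Fourier transform}
Let $V=\FF_2^K$ and $N=|V|$, and let $\delta_0$ be the indicator function of $\{0\}$. For real functions on $V$ put
\[
 \hat\phi(x)=\sum_a\phi(a)(-1)^{a\cdot x},\qquad(\phi*\psi)(c)=\sum_a\phi(a)\psi(a+c).
\]
The norms $\|\phi\|_1=\sum|\phi|$ and $\|\phi\|^2=\sum\phi^2$ are not normalized. We use the standard identities
\[
 \hat{\hat\phi}=N\phi,\qquad \widehat{\phi*\psi}=\hat\phi\hat\psi,\qquad
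 \|\hat\phi\|^2=N\|\phi\|^2,\qquad \sum\phi\hat\psi=\sum\hat\phi\psi .
\]

Let $\Lambda:V\to\ZZ$. For $c\ne0$ the number $(\Lambda*\Lambda)(c)$ is even, because the terms for $a$ and $a+c$ agree. A character sums to $0$ or $\pm|F|$ over a flat (affine subspace) $F$. Therefore
\begin{equation}\label{eq:int}
 \sum_{x\in F}\hat\Lambda(x)(-1)^{a\cdot x}\equiv0\pmod{|F|}\qquad\text{for all }a\in V.
\end{equation}

\subsection{Transforms of almost constant modulus}
\begin{lemma}\label{lem:flat}
Let $s\ge2$ be a power of two with $2s\le N$. Let $\Lambda:V\to\ZZ$ and $X=\hat\Lambda$, and write $X(0)=s^2-e$. Then
\[
 \frac1N\sum_{x\ne0}\bigl(X(x)^2-s^2\bigr)^2\ge\frac s2\,(s^2-e^2).
\]
\end{lemma}
\begin{IEEEproof}
We may assume $|e|<s$. For $x\ne0$ write $X(x)=s\sigma(x)+\rho(x)$, where $\sigma(x)=1$ if $X(x)\ge0$ and $\sigma(x)=-1$ otherwise. Then $|X^2-s^2|\ge s|\rho|$.

Let $W$ be a subspace of size $2s$, and put
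\[
 Y(a)=\sum_{x\in W\setminus\{0\}}\rho(x)(-1)^{a\cdot x}.
\]
Apply (\ref{eq:int}) to $W$. Modulo $2s$, the term $X(0)$ contributes $-e$. The terms $\pm s\sigma(x)$ are odd in number, so together they contribute $s$. Hence $Y(a)-e\equiv s\pmod{2s}$, and $(Y(a)-e)^2\ge s^2$ for every $a$. The mean of $Y$ is zero, so averaging over $a$ gives
\[
 \sum_{x\in W\setminus\{0\}}\rho(x)^2\ge s^2-e^2 .
\]
Every nonzero $x$ lies in the same proportion $(2s-1)/(N-1)\le 2s/N$ of the subspaces $W$. Averaging over $W$ yields $N^{-1}\sum_{x\ne0}\rho(x)^2\ge(s^2-e^2)/(2s)$, and the lemma follows.
\end{IEEEproof}

\section{Non-existence of binary linear codes near the Preparata codes}
Assume that a binary linear $[n,n-2m,\ge6]$ code exists. Puncturing gives an $[n-1,n-2m,\ge5]$ code. The columns of its parity check matrix, together with the zero vector, form a Sidon set of size $n$ in $V=\FF_2^{2m-1}$. So it suffices to bound Sidon sets.

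Let $X$ be the transform of the indicator function of such a set. Put $s=2^{m/2}$, so that $N=s^4/2$, and write $n=s^2-e$. From $\binom n2\le N-1$ we get $0\le e\le s^2$. The Sidon property gives the power moments
\[
 \frac1N\sum_xX(x)^2=n,\qquad\frac1N\sum_xX(x)^4=3n^2-2n .
\]
After removing the term $x=0$ we obtain
\begin{align*}
 \frac1N\sum_{x\ne0}\bigl(X(x)^2-s^2\bigr)^2
 &=3n^2-2n-2ns^2+s^4-\frac{2(n^2-s^2)^2}{s^4}\\
 &=(4e+2)s^2+(2e-e^2)-2\Bigl(2e+1-\frac{e^2}{s^2}\Bigr)^2\\
 &\le(4e+2)s^2 .
\end{align*}
In the last step we used $2e-e^2\le1$ and $2e+1-e^2/s^2\ge1$. Since $m$ is even, $s$ is a power of two, and Lemma~\ref{lem:flat} gives
\[
 8e+4+e^2/s\ge s .
\]
If $e<s/9-1/2$, the left side is less than $8s/9+s/81<s$. Hence $e\ge s/9-1/2$, and Theorem~\ref{thm:prep} is proved.

\begin{example}
For $m=10,12,16,20$ the deficit $2^m-n$ is at least $4$, $7$, $28$, $114$, respectively. In particular, there is no binary linear $[1021,1001,6]$ code.
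\end{example}

\section{Non-existence of binary linear codes near the dualized Teichm\"uller codes}
Let $k$ be odd, $s=2^{(k+1)/2}$ and $V=\FF_2^{2k}$, so that $N=s^4/4$. Put
\[
 t=\lfloor\gamma s^{1/6}\rfloor ,
\]
where $0<\gamma\le1$ will be chosen at the end. We take $s$ large in terms of $\gamma$. In particular, $t\ge1$. All constants implied by $O(\cdot)$ are absolute and do not depend on $\gamma$.

Assume that a binary linear $[n_k,2k,\ge d_k-t]$ code exists. After replacing zero columns by nonzero ones, it has a generator matrix $G$ without zero columns. Let $f(x)$ be the number of columns equal to $x$, so that $\hat f(a)=n_k-2w(aG)$.

\subsection{The excess weights}
Put
\[
 L=s+4t+1,\qquad g=1-2f+(L-1)\delta_0,\qquad u=\frac sN\,\hat g .
\]
By (\ref{eq:pars}) we have $\hat g(a)=N\delta_0(a)+4(w(aG)-d_k+t)$. So for $a\ne0$, the number $u(a)$ is the rescaled excess of $w(aG)$ over $d_k-t$. We have
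\begin{equation}\label{eq:u}
 u\ge0,\qquad u(0)=2+\frac2s+\frac{16t}{s^3},\qquad\hat u=sg,\qquad\|u\|_1=sL .
\end{equation}
In particular, $|g|\le L$.

Repeated columns are recorded by the function $h$ with $h(0)=0$ and $h(x)=g(x)^2-1$ for $x\ne0$. It is nonnegative, and $h(x)\ne0$ implies $g(x)\le-3$. Transforming $g^2=1+(L^2-1)\delta_0+h$ gives
\begin{equation}\label{eq:conv}
 u*u=s^2\delta_0+\lambda+\eta,\qquad
 \lambda=\frac{4(L^2-1)}{s^2}=4+O(t/s),\qquad \eta=\frac4{s^2}\,\hat h .
\end{equation}
We will round $u$ to an integer-valued function and apply Lemma~\ref{lem:flat} to it.

\subsection{The third moment}
For $a\ne0$ let $Z(a)=(u*u)(a)-2u(0)u(a)$. This is nonnegative, since we have only removed two terms of the convolution. Put $S=\sum_xh(x)|g(x)|$. Then
\[
 \sum_au(a)\eta(a)=\frac4{s^2}\sum_xh(x)\hat u(x)=-\frac{4S}s .
\]
Multiply (\ref{eq:conv}) by $u$ and sum over $a\neq0$. Using $\eta(0)\ge0$ and $\|u\|^2=(u*u)(0)\ge s^2$, we find
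\[
 \sum_{a\ne0}u(a)Z(a)+\frac{4S}s\le\lambda sL-2u(0)\bigl(s^2-u(0)^2\bigr)=O(ts).
\]
The leading terms $4s^2$ cancel on the right. Both terms on the left are nonnegative, and $|\eta|\le4S/s^2$. Therefore
\begin{equation}\label{eq:third}
 \sum_{a\ne0}u(a)Z(a)=O(ts),\quad S=O(ts^2),\quad\|u\|^2=O(s^2),\quad (u*u)(c)=O(t)\ \text{ for }c\ne0 .
\end{equation}

\subsection{The repeated columns}
Let $h_1$ be the part of $h$ on the points with $|g|\le Bt$, and let $h_2=h-h_1$. Split $\eta=\eta_1+\eta_2$ accordingly. We have $\|h_2\|_1\le S/(Bt)$, so a suitable absolute constant $B$ makes $|\eta_2|\le1/4$. Moreover,
\[
 \|\eta_1\|^2=4\|h_1\|^2\le4BtS=O(t^2s^2).
\]

Next, for every $a\in V$,
\[
 \sum_bu(b)\eta(a+b)^2
 =\frac{16}{s^4}\sum_{x,y}h(x)h(y)(-1)^{a\cdot(x+y)}\hat u(x+y)
 \le\frac{16}{s^3}\sum_{x,y}h(x)h(y)|g(x+y)| .
\]
The terms with $x=y$ in the last sum contribute $L\|h\|^2\le L^2S=O(ts^4)$. On $V\setminus\{0\}$, the function $h$ increases with $|g|$. So for $x\ne y$,
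\[
 h(x)|g(x+y)|\le h(x)|g(x)|+h(x+y)|g(x+y)| ,
\]
and these terms contribute at most $2S\|h\|_1\le2S^2=O(t^2s^4)$. Together with the Cauchy--Schwarz inequality and $\|u\|_1=O(s^2)$, this proves the following.

\begin{lemma}\label{lem:eta}
We have $\eta=\eta_1+\eta_2$ with $\|\eta_1\|^2=O(t^2s^2)$ and $|\eta_2|\le1/4$. For all $a\in V$,
\[
 \sum_bu(b)\eta(a+b)^2=O(t^2s),\qquad\sum_bu(b)|\eta(a+b)|=O(ts^{3/2}).
\]
\end{lemma}

\subsection{The intermediate weights}
For $a\ne0$, equation (\ref{eq:conv}) reads
\[
 2u(0)\bigl(u(a)-1\bigr)=\bigl(\lambda-2u(0)\bigr)+\eta(a)-Z(a).
\]
Here $\lambda-2u(0)=O(t/s)$ and $0\le Z(a)=O(t)$. Square, multiply by $u(a)$ and sum. By (\ref{eq:third}) and Lemma~\ref{lem:eta}, and since the term $a=0$ is bounded,
\begin{equation}\label{eq:var}
 \sum_au(a)\bigl(u(a)-1\bigr)^2=O(t^2s).
\end{equation}

Now put
\[
 \Lambda=\lfloor u+1/2\rfloor,\qquad r=u-\Lambda,\qquad I=\{a:\Lambda(a)=1\}.
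\]
Pointwise we have
\[
 |r|\le u,\qquad\Lambda\le2u,\qquad|r|\le2u|u-1|,\qquad0\le\Lambda(\Lambda-1)\le8u(u-1)^2 ,
\]
and $|u-1|\ge1/2$ outside $I$. So (\ref{eq:var}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:round}
 \sum_{a\notin I}u(a)=O(t^2s),\qquad\|\Lambda\|^2-\|\Lambda\|_1=O(t^2s),\qquad\|r\|_1=O(ts^{3/2}).
\end{equation}

These bounds hold on average, and we need one that holds at every point. Fix $a\in V$, let $b\in I\setminus\{a\}$, and put $c=a+b\ne0$. Then
\[
 (u*u)(c)-(\Lambda*\Lambda)(c)=\sum_yr(y)\,(u+\Lambda)(y+c).
\]
The term $y=a$ equals $2r(a)+r(a)r(b)$. As $(\Lambda*\Lambda)(c)$ is even,
\[
 2r(a)\equiv(\lambda-4)+\eta(c)-r(a)r(b)-\sum_{y\ne a}r(y)\,(u+\Lambda)(y+c)\pmod{2\ZZ}.
\]
Since $|2r(a)|\le1$, the absolute value of the left side is at most that of the right side. Using $|r(b)|\le1/2$ and $u+\Lambda\le3u$, we get
\[
 |r(a)|\le|\lambda-4|+|\eta(a+b)|+3\sum_{y\ne a}|r(y)|\,u(y+a+b).
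\]
Multiply by $u(b)$ and sum over $b\in I\setminus\{a\}$. By (\ref{eq:u}) and (\ref{eq:round}), these values $u(b)$ add up to at least $s^2/2$. On the right we may extend the sum to all $b\in V$. This gives
\[
 \frac{s^2}2|r(a)|\le O(ts)+\sum_bu(b)|\eta(a+b)|+3\sum_{y\ne a}|r(y)|\bigl(\lambda+\eta(y+a)\bigr).
\]
By Lemma~\ref{lem:eta}, (\ref{eq:round}) and $|r|\le u$, the right side is $O(ts^{3/2})$. So every excess weight is close to an integer:

\begin{lemma}\label{lem:near}
For all $a\in V$ we have $|u(a)-\Lambda(a)|=O(ts^{-1/2})$.
\end{lemma}

\subsection{The heavy codewords}
Regard $\Lambda$ as a multiset, and measure its distance from a difference set by
\[
 D(c)=(\Lambda*\Lambda)(c)-4\quad(c\ne0),\qquad D(0)=0 .
\]
Let $v$ be the part of $u$ on the points with $\Lambda=0$, and let $u'=u-v$. By (\ref{eq:round}) and Lemma~\ref{lem:near},
\[
 \|v\|_1=O(t^2s),\qquad\|v\|^2=O(t^3s^{1/2}),\qquad\Lambda=\bigl(1+O(ts^{-1/2})\bigr)u'\quad\text{pointwise}.
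\]
For $c\ne0$ we have $(u'*u')(c)=O(t)$ by (\ref{eq:third}). Hence $(\Lambda*\Lambda)(c)$ and $(u'*u')(c)$ differ by $O(t^2s^{-1/2})=O(s^{-1/6})$. Also $0\le u*u-u'*u'\le2\,u*v$. For large $s$, equation (\ref{eq:conv}) and Lemma~\ref{lem:eta} now give
\[
 |D|\le1+|\eta_1|+2\,u*v .
\]
The values of $D$ are even integers, so this improves to $|D|\le2|\eta_1|+4\,u*v$. By (\ref{eq:third}),
\[
 \|u*v\|^2=\sum_c(u*u)(c)\,(v*v)(c)\le\|u\|^2\|v\|^2+O(t)\|v\|_1^2=O(t^3s^{5/2}+t^5s^2).
\]
Since $t\le s^{1/6}$ and $\|\eta_1\|^2=O(t^2s^2)$, we arrive at the following bound.

\begin{lemma}\label{lem:D}
We have $\|D\|^2=O(t^3s^{5/2})=O(\gamma^3s^3)$.
\end{lemma}

\subsection{The contradiction}
Let $X=\hat\Lambda$. The definition of $D$ and $4N=s^4$ give
\[
 X^2=\|\Lambda\|^2-4+s^4\delta_0+\hat D .
\]
We have $\|\Lambda\|^2\le4\|u\|^2=O(s^2)$. Since $D$ is integer-valued, $|\hat D(0)|\le\|D\|^2$. Thus $X(0)^2=s^4+O(s^2+\gamma^3s^3)$. As $X(0)\ge0$, for small $\gamma$ and large $s$ this implies
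\[
 |X(0)-s^2|\le s/2 .
\]
Now $X(0)=\|\Lambda\|_1$, so (\ref{eq:round}) gives $\|\Lambda\|^2=s^2+O(t^2s)$. Consequently,
\[
 \frac1N\sum_{x\ne0}\bigl(X(x)^2-s^2\bigr)^2\le O(t^4s^2)+2\|D\|^2=O(\gamma^3s^3).
\]
By Lemma~\ref{lem:flat}, the left side is at least $3s^3/8$. This is a contradiction if $\gamma$ is a sufficiently small absolute constant.

Hence, for large odd $k$, every binary linear $[n_k,2k,d]$ code has
\[
 d\le d_k-t-1<d_k-\gamma s^{1/6}\le d_k-\gamma\,2^{k/12},
\]
and Theorem~\ref{thm:teich} is proved.

\section{Nearly divisible codes}
For Theorem~\ref{thm:stab} we apply (\ref{eq:int}) to all flats of size $M=2\Delta$. Let $G$ have $K$ rows and $V=\FF_2^K$. The proof does not use the rank of $G$. So we may assume $N\ge M$, by appending zero rows to $G$ and deleting the corresponding rows of $G_\pm$ afterwards.

For $\rho:V\to\ZZ$ and a flat $A$, put
\[
 c_A(a)=\frac1{|A|}\sum_{x\in A}\rho(x)(-1)^{a\cdot x},\qquad T_A=\frac1{|A|}\sum_{x\in A}\rho(x)^2 .
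\]
Call $\rho$ \emph{admissible} if $\rho\equiv\hat\Lambda\pmod M$ for some $\Lambda:V\to\ZZ$. By (\ref{eq:int}), $c_F(a)$ is then an integer for every flat $F$ of size $M$.

\subsection{Rounding the Fourier coefficients}
\begin{lemma}\label{lem:stab}
Let $\rho$ be admissible, and let $A$ be a flat with $|A|\ge M$ and $T_A<3M/16$.
\begin{itemize}
\item[(a)] Every $c_A(a)$ has distance less than $1/4$ from $\ZZ$.
\item[(b)] If $|c_A(a)|<1/2$ for all $a$, then $\rho\equiv0\pmod M$ on $A$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Choose a flat $F\subseteq A$ of size $M$ uniformly at random. These flats form a $2$-design on $A$, so $c_F(a)$ has the mean and variance of an average of $M$ terms sampled without replacement. Its mean is $c_A(a)$, and its variance is at most $T_A/M<3/16$. An integer-valued random variable whose mean has fractional part $\theta$ has variance at least $\theta(1-\theta)$. Hence $\theta<1/4$ or $\theta>3/4$.

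(b) We use induction on $|A|$. If $|A|=M$, the coefficients are integers and hence zero, so $\rho=0$ on $A$.

Let $|A|>M$. By (a), all $|c_A(a)|$ are less than $1/4$. Suppose that $\rho\not\equiv0\pmod M$ at two points of $A$. Choose a linear form $b$ that separates them. It splits $A$ into two halves, and one half $H$ has $T_H\le T_A$. Its coefficients $c_H(a)=c_A(a)\pm c_A(a+b)$ have absolute value less than $1/2$. By induction $\rho\equiv0\pmod M$ on $H$, although $H$ contains one of the two points.

So there is at most one exceptional point. The sum of $\rho$ over a flat of size $M$ in $A$ through that point is divisible by $M$, so there is none.
\end{IEEEproof}

\subsection{The correcting columns}
Let $G$ have $n$ columns, with multiplicity function $f$. Then $2w(xG)$ is the transform of $n\delta_0-f$. Let $\rho(x)$ be a residue of $2w(xG)$ modulo $M$ of least absolute value. This function is admissible, and $\|c_V\|^2=T_V=4\mu<3M/16$.

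Let $y(a)$ be the integer nearest to $c_V(a)$. By Lemma~\ref{lem:stab}(a) we have $|y|\le\frac43|c_V|$, so
\[
 \|y\|_1\le\|y\|^2\le\tfrac{64}9\mu\le8\mu .
\]
The function $\rho-\hat y$ is admissible. Its coefficients $c_V-y$ satisfy $|c_V-y|<1/4$ and $|c_V-y|\le|c_V|$, so Lemma~\ref{lem:stab}(b) applies to it. Hence $2w(xG)\equiv\hat y(x)\pmod{2\Delta}$ for all $x$. Subtracting the same congruence at $x=0$ and dividing by two gives
\[
 w(xG)+\sum_{a:\,a\cdot x=1}y(a)\equiv0\pmod\Delta .
\]
Put $|y(a)|$ copies of the column $a$ into $G_+$ or $G_-$, according to the sign of $y(a)$. This proves Theorem~\ref{thm:stab}.

\begin{example}\label{ex:sharp}
Let $\Delta=4^b$ with $b\ge1$. For $x\in\{0,1\}^{2\ell}$ let $p(x)$ be the integer $x_1x_2+\dots+x_{2\ell-1}x_{2\ell}$, and let $Q(x)\in\{0,1\}$ be its parity. Expanding $(1-2)^p$ gives
\[
 2^bQ\equiv\sum_{i=1}^b(-1)^{i-1}2^{b+i-1}\binom pi\pmod\Delta .
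\]
Here $\binom pi$ is a sum of monomials of degree $2i$, and $2^{2i-1}$ divides $2^{b+i-1}$. For any $j$ of the variables,
\[
 2^{j-1}x_1\cdots x_j=\sum_{\emptyset\ne J\subseteq\{1,\dots,j\}}(-1)^{|J|-1}\Bigl(\sum_{i\in J}x_i\bmod2\Bigr).
\]
Reducing the multiplicities modulo $\Delta$, we obtain a matrix $G$ with $w(xG)\equiv2^bQ(x)\pmod\Delta$.

The form $Q$ is invariant under no nonzero translation. So $G$ has rank $2\ell$, and any pair $G_\pm$ satisfying the congruence of Theorem~\ref{thm:stab} has at least $2\ell$ columns together. On the other hand, $Q=1$ on fewer than half of the points, so $\mu<\Delta/2$. Since $\ell$ is arbitrary, the hypothesis $\mu<\Delta/2$ gives no bound on the number of columns.
\end{example}

\bigskip
Lemma~\ref{lem:flat} needs $s$ to be a power of two, which is why Theorem~\ref{thm:prep} is restricted to even $m$. We leave two questions open. Does a deficit of order $2^{r/4}$ hold for Sidon sets in $\FF_2^r$ for all $r$? And is $\mathcal T^*_{2,k}$ BTL for the remaining odd values $7\le k<k_0$?

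\end{document}
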